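\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\rms}[1]{\norm{#1}_{L^2}}
\newcommand{\cO}{\mathcal O}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\bfseries A Short Proof of the Optimal Oracle Complexity\\ for Finite-Sum Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
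\maketitle

\begin{abstract}
Zhou recently proved that a monotone inclusion with $n$ mean-square $L$-Lipschitz components and initial distance $R$ can be solved to root-mean-square residual $\varepsilon$ in $\cO(n+\sqrt nLR/\varepsilon)$ expected oracle calls, and that this is optimal for linear-span algorithms. That upper bound switches between two solvers and imports the analysis of one of them. We give a short, self-contained proof with no switch. A single variance-reduced forward--backward--forward step, restarted at random times, works at every regularization strength. Its analysis consists of one energy inequality, one identity describing a restart, and a geometric series. We also shorten the proof of the lower bound.
\end{abstract}

\section{Introduction}
This paper concerns the inclusion
\begin{equation}\label{eq:problem}
0\in T(x):=F(x)+G(x),\qquad F=\frac1n\sum_{i=1}^nF_i,
\end{equation}
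with a monotone mean $F$, mean-square $L$-Lipschitz components, and a maximally monotone $G$. Starting within distance $R$ of a solution, an algorithm must produce $y$ and $g\in G(y)$ for which $F(y)+g$ is small.

Cai, Alacaoglu and Diakonikolas \cite{cad24} reached residual $\varepsilon$ with $\widetilde{\cO}(n+\sqrt nLR/\varepsilon)$ component evaluations. Zhou \cite{zhou26} removed the logarithms and proved a matching lower bound. To our knowledge, that is the only earlier proof of the logarithm-free rate. It doubles a regularization strength $\lambda$ from stage to stage. The standard guarantee for a variance-reduced solver charges $\cO(n+\sqrt nL/\lambda)$ per stage, which leaves an overhead of $n\log n$. Zhou therefore changes to a second solver at $\lambda=L/\sqrt n$ and carries an estimate of $F$ through the later stages.

Two observations make a shorter argument possible. First, a stage does not need a linearly convergent solver. The usual potential for variance reduction involves a snapshot that moves about once in $n$ steps, so it cannot contract on a shorter time scale. But we only need one trial point near the regularized root. Summing the decrements of the potential shows that a trial point taken at a random time of order $\sqrt nL/\lambda$ will do, even when that time is far below $n$. The same sum bounds the distance from the trial point to the snapshot. This distance controls the variance of transferring the stored estimate, so a batch as large as the mean stage length is always accurate enough. Thus one rule serves for every stage.

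Second, we follow the \emph{residual of the regularized root}. The new regularizer and the sampling error change it through a single vector, and monotonicity bounds the change by the norm of that vector. Neither the accumulated regularizer nor the accumulated estimator error has to be estimated.

Table~\ref{tab:main} lists what is removed. The upper bound in \cite{zhou26} is stated for the switching algorithm. We prove the same guarantee for a different algorithm, with the same assumption, certificate, accuracy criterion and order of both oracle counts. The only outside results used, beyond elementary inequalities, are Banach's fixed-point theorem and the basic properties of resolvents recalled in Section~\ref{sec:setup}.

\begin{table}[tbp]
\centering\small
\caption{Ingredients of the two proofs of the $\cO(n+\sqrt nLR/\varepsilon)$ bound. Lemma numbers in the middle column refer to \cite{zhou26}.}\label{tab:main}
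\begin{tabularx}{\textwidth}{@{}lYY@{}}
\toprule
Task & Zhou \cite{zhou26} & This paper\\
\midrule
Solving a stage & Two solvers: \cite[Theorem 4.6]{cad24} and a centered iteration (Lemma 5) & One step and one inequality (Lemma~\ref{lem:step})\\[2pt]
Changing stages & Two cases, an intermediate root and a perturbation bound (Lemma 6) & The identity \eqref{eq:jump}\\[2pt]
Bounding the residual & Accumulated error and accumulated regularizer (Lemmas 6, 7) & The series \eqref{eq:series}\\[2pt]
Producing the output & A correction step with a full evaluation of $F$ & The last trial point\\
\bottomrule
\end{tabularx}
\end{table}

\section{Preliminaries}
\subsection{Problem setup}\label{sec:setup}
We use the Euclidean norm and put $\rms X=(\E\norm X^2)^{1/2}$. For maximally monotone $G$ and $\gamma>0$, the resolvent $J_{\gamma G}=(I+\gamma G)^{-1}$ is single-valued, everywhere defined and nonexpansive \cite{minty62,bc17}. The following is Assumption 1 of \cite{zhou26}.

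\begin{assumption}\label{ass:main}
The mean $F:\R^d\to\R^d$ is monotone and $G$ is maximally monotone. For known $L,R>0$, some zero $u^*$ of $T$ lies within distance $R$ of the initial point $u_0$, and
\begin{equation}\label{eq:msl}
\frac1n\sum_{i=1}^n\norm{F_i(x)-F_i(y)}^2\le L^2\norm{x-y}^2\qquad(x,y\in\R^d).
\end{equation}
\end{assumption}
In particular $F$ is $L$-Lipschitz. No monotonicity is required of the $F_i$.

\paragraph{Accuracy and cost.}
The goal is a pair $(y,g)$ with $g\in G(y)$ and $\rms{F(y)+g}\le\varepsilon$. We count, in expectation, evaluations of single components and of resolvents of $G$. Evaluating $F$ takes $n$ component calls.

\paragraph{Normalization.}
Multiplying every $F_i$ and $G$ by $\eta=1/(L\sqrt{2n})$ preserves the zeros and the oracle costs, and multiplies residuals by $\eta$. We describe and analyze the algorithm after this scaling, so that
\begin{equation}\label{eq:normal}
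L^2=\frac p2,\qquad\text{where }p=\frac1n.
\end{equation}
An output $(y,g)$ for the scaled problem gives the output $(y,g/\eta)$ for the original one. The theorems are stated in the original units.

\subsection{Related work}
\paragraph{Regularization and stored estimates.}
Recursive regularization is due to Allen-Zhu \cite{az18}. It was developed further in \cite{foster19} and brought to minimax problems and variational inequalities in \cite{cl24,jlz26}. Lee and Kim \cite{lk26} combine it with forward--backward--forward steps in a single loop, under a bounded-variance oracle. From Zhou \cite{zhou26} we take the idea of carrying an operator estimate across stages and regarding its error as a constant shift of the subproblem. Updating an estimate by sampled differences goes back to SARAH and SPIDER \cite{sarah17,spider18}.

\paragraph{Variance reduction and random stopping.}
Our ordinary step is a variant of Alacaoglu and Malitsky's variance-reduced form \cite{am22} of Tseng's splitting \cite{tseng00}. Lemma~\ref{lem:step} adapts their Lyapunov inequality, including its term for the distance to the snapshot. Coin-flip snapshots come from \cite{hofmann15,khr20}. Geometric stage lengths matched to a batch size appear in SCSG \cite{lj17}.

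\paragraph{Lower bounds.}
Chain constructions for finite sums appear in \cite{lz18,hxz24}. Both hard families used here are Zhou's \cite{zhou26}, and only their analysis is changed.

\section{Algorithm and Complexity}
\subsection{The state and its target}
The algorithm stores an iterate $x$, a snapshot $w$, a vector $v$, and a power of two $m$. The regularization strength is $\lambda=36/m$. To this state we attach the \emph{target}, the unique pair $(z,r)$ with
\begin{equation}\label{eq:target}
r\in T(z),\qquad r+\lambda z=F(w)+\lambda w-v.
\end{equation}
Existence and uniqueness are checked in Appendix~\ref{app:facts}. If $c$ denotes the right-hand side of the equation, then $z$ is the root of $T+\lambda I-c$, and $r$ is its residual in \eqref{eq:problem}. The vector $v$ is exactly the value of $F+\lambda I-c$ at $w$, because any sampling error in $v$ is part of $c$. The target is used only in the analysis.

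\subsection{Ordinary steps and restarts}
Every iteration begins by finding the trial pair $(y,g)$ with
\begin{equation}\label{eq:trial}
g\in G(y),\qquad v+g+(y-x)+(p+\lambda)(y-w)=0.
\end{equation}
This takes one resolvent call: $y=J_{\gamma G}\bigl(\gamma(x+(p+\lambda)w-v)\bigr)$ with $\gamma=1/(1+p+\lambda)$, and the equation then determines $g$. Algorithm~\ref{alg:main} continues with either a restart or an ordinary step. All coins and indices are independent, and indices are uniform on $\{1,\dots,n\}$. A \emph{stage} consists of the iterations that share a value of $m$.

\begin{algorithm}[htbp]
\caption{Randomly restarted splitting, under the normalization \eqref{eq:normal}}\label{alg:main}
\begin{algorithmic}[1]
\Require $u_0$ and $N=2^S$, with $S\ge0$ an integer
\State $x\gets u_0$, \ $w\gets u_0$, \ $v\gets F(u_0)$, \ $m\gets N$.
\Loop
  \State Set $\lambda=36/m$ and compute $(y,g)$ from \eqref{eq:trial}.
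  \State \textbf{if} $m=1$ \textbf{then return} $(y,g)$.
  \If{a coin with success probability $1/m$ succeeds}\Comment{restart}
    \State Draw $i_1,\dots,i_m$ and set $v\gets v+\lambda(y-w)+\frac1m\sum_{j=1}^m\bigl(F_{i_j}(y)-F_{i_j}(w)\bigr)$.
    \State $x\gets y$, \ $w\gets y$, \ $m\gets m/2$.
  \Else\Comment{ordinary step}
    \State Draw $i$ and set $x\gets y-\bigl(F_i(y)-F_i(w)\bigr)$.
    \State With probability $p$, set $v\gets v+\lambda(y-w)+F(y)-F(w)$ and then $w\gets y$.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Complexity guarantee}
\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} uses in expectation at most $n+12N$ component calls and $2N$ resolvent calls. In the original units, its output satisfies $g\in G(y)$ and
\[
\rms{F(y)+g}\le\frac{48\sqrt{2n}\,LR}{N}.
\]
In particular, for any $\varepsilon>0$, let $N$ be the least element of $\{1,2,4,\dots\}$ with $N\ge96\sqrt nLR/\varepsilon$. Then $\rms{F(y)+g}\le\varepsilon/\sqrt2<\frac{29}{32}\varepsilon$, and both expected counts are at most $C(n+\sqrt nLR/\varepsilon)$ for a universal constant $C$.
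\end{theorem}

Appendix~\ref{app:upper} contains the proof. The target is fixed during a stage. If the stage starts at distance $D$ from $z$, then in root mean square the next stage starts within $D/4$ of its own target point, and $r$ moves by at most $\lambda D/6$. Since $\lambda$ only doubles, these movements form a geometric series.

\section{Lower Complexity Bound}
Take $G=0$ and $u_0=0$. A randomized algorithm is \emph{linear-span} if its query points and its output belong to the span of the component values received so far. Its other decisions, including when to stop, are unrestricted. The worst case ranges over all dimensions.

\begin{theorem}[Expected-budget lower bound]\label{thm:lower}
Let $n\ge1$, $L,R>0$ and $0<\varepsilon\le LR/2$. Suppose that a randomized linear-span algorithm has expected residual at most $\varepsilon$ and expected component cost at most $M$ on every instance of Assumption~\ref{ass:main} with $G=0$ and affine monotone components. Then
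\[
M\ge\frac1{48}\left(n+\frac{\sqrt nLR}{\varepsilon}\right).
\]
\end{theorem}

This is \cite[Theorem 2]{zhou26} with $1/48$ in place of $1/64$. In Appendix~\ref{app:lower} we bound the residual below by an affine function of the number of queries. We can then take expectations directly, without a fixed-budget statement or a truncation.

Every point that Algorithm~\ref{alg:main} queries or returns is a linear combination of $u_0$ and earlier oracle outputs. The two theorems therefore recover the conclusion of \cite{zhou26}.

\begin{corollary}[Optimality]
For $0<\varepsilon\le LR/2$, randomized linear-span algorithms with access to resolvents of $G$ have optimal worst-case expected component complexity $\Theta(n+\sqrt nLR/\varepsilon)$.
\end{corollary}

\section{Conclusion}
The optimal rate for finite-sum monotone inclusions requires no change of solver at $\lambda=L/\sqrt n$. At a random stopping time, one energy inequality controls both the error in the subproblem and the error in transferring the stored estimate. The resulting method is a single loop in the coin-flip sense of \cite{khr20}, although it still has stages and needs $L$ and the budget $N$ in advance. We have not optimized its constants or tested its practical performance.

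\begin{thebibliography}{99}\small
\bibitem{am22} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{Conference on Learning Theory}, pages 778--816, 2022.
\bibitem{az18} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{bc17} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{cad24} X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. In \emph{International Conference on Learning Representations}, 2024.
\bibitem{cl24} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{Journal of Machine Learning Research}, 25(387):1--44, 2024.
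\bibitem{spider18} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{foster19} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{Conference on Learning Theory}, pages 1319--1345, 2019.
\bibitem{hxz24} Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{Journal of Machine Learning Research}, 25(2):1--86, 2024.
\bibitem{hofmann15} T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{jlz26} Y. Ji, G. Lan, and J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
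\bibitem{khr20} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{Algorithmic Learning Theory}, 2020.
\bibitem{lz18} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171:167--215, 2018.
\bibitem{lk26} S. Lee and D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
\bibitem{lj17} L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. In \emph{Artificial Intelligence and Statistics}, 2017.
\bibitem{minty62} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{sarah17} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{International Conference on Machine Learning}, pages 2613--2621, 2017.
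\bibitem{tseng00} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM Journal on Control and Optimization}, 38(2):431--446, 2000.
\bibitem{zhou26} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
\end{thebibliography}

\appendix
\section{Operator Facts}\label{app:facts}
We need two classical facts behind Minty's parametrization of a monotone graph \cite{minty62}.

First, for $\lambda>0$ and $c\in\R^d$, exactly one pair satisfies $r\in T(z)$ and $r+\lambda z=c$. Indeed, such points $z$ are the fixed points of $z\mapsto J_{\gamma G}\bigl(z-\gamma(F(z)+\lambda z-c)\bigr)$. The squared Lipschitz constant of this map is at most $1-2\gamma\lambda+\gamma^2(L+\lambda)^2$, so it is a contraction for small $\gamma>0$.

Second, if $r\in T(z)$, $r'\in T(z')$ and $\beta>0$, then
\begin{equation}\label{eq:minty}
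\max\bigl\{\norm{r'-r},\ \beta\norm{z'-z}\bigr\}\le\norm{(r'-r)+\beta(z'-z)}.
\end{equation}
To see this, square the right-hand side and use $\ip{r'-r}{z'-z}\ge0$.

\section{Proof of the Upper Bound}\label{app:upper}
We work under the normalization \eqref{eq:normal}.

\subsection{One ordinary step}
For a state with target $(z,r)$ and trial pair $(y,g)$, put
\[
\Phi=\norm{x-z}^2+\norm{w-z}^2,\qquad
\psi=2\lambda\norm{y-z}^2+\frac p2\norm{y-w}^2+\norm{y-x}^2.
\]
Eliminating $v$ between \eqref{eq:target} and \eqref{eq:trial} gives
\begin{equation}\label{eq:key}
\bigl(F(y)+g-r\bigr)+\lambda(y-z)=\bigl(x-y+F(y)-F(w)\bigr)+p(w-y).
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:step}
An ordinary step from any fixed state leaves the target unchanged, and the new value $\Phi^+$ of $\Phi$ satisfies $\E\Phi^+\le\Phi-\psi$.
\end{lemma}
\begin{proof}
The step preserves $\lambda$ and $F(w)+\lambda w-v$, hence the target. Let $x^+,w^+$ be the new iterate and snapshot. The right-hand side of \eqref{eq:key} equals $\E[(x-x^+)+(w-w^+)]$. Take the inner product of \eqref{eq:key} with $2(y-z)$. On the left, use monotonicity of $T$. On the right, use
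\[
2\ip{a-a^+}{y-z}=\norm{a-z}^2-\norm{a^+-z}^2+\norm{a^+-y}^2-\norm{a-y}^2
\]
for $a=x$ and $a=w$. This yields
\[
2\lambda\norm{y-z}^2\le\Phi-\E\Phi^++\E\norm{x^+-y}^2-\norm{x-y}^2+\E\norm{w^+-y}^2-\norm{w-y}^2.
\]
The claim follows because $\E\norm{x^+-y}^2\le\frac p2\norm{w-y}^2$ by \eqref{eq:msl}, and $\E\norm{w^+-y}^2=(1-p)\norm{w-y}^2$.
\end{proof}

\subsection{One stage}
\begin{lemma}[Stage estimate]\label{lem:stage}
Condition on the history up to the start of a stage, where $x=w=a$. Let $(z,r)$ be the target, $D=\norm{a-z}$, and $(y,g)$ the last trial pair of the stage.
\begin{enumerate}
\item[(i)] If $m>1$, the next target $(z',r')$ satisfies $\rms{r'-r}\le\lambda D/6$ and $\rms{y-z'}\le D/4$.
\item[(ii)] If $m=1$, the output residual $r'=F(y)+g$ satisfies $\norm{r'-r}\le\lambda D/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the ordinary steps run forever, and let $\psi_k$ be the value of $\psi$ after $k$ of them. Initially $\Phi=2D^2$, so Lemma~\ref{lem:step} gives $\sum_{k\ge0}\E\psi_k\le2D^2$. The actual stage follows this sequence for $\tau$ ordinary steps, where $\tau$ depends only on the restart coins ($\tau=0$ if $m=1$). Thus $\tau$ is independent of the sequence and $\Prob(\tau=k)\le1/m$ for every $k$. Hence
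\begin{equation}\label{eq:stopped}
\E\psi_\tau=\sum_{k\ge0}\Prob(\tau=k)\,\E\psi_k\le\frac{2D^2}{m}=\frac{\lambda D^2}{18}.
\end{equation}
Below, $x,w,v$ denote the values from which the last trial pair is computed.

(i) Write the batch average in the restart as $F(y)-F(w)-\xi$. Given everything before the batch, $\xi$ has mean zero and second moment at most $\frac p{2m}\norm{y-w}^2$. The new state has strength $2\lambda$, snapshot $y$, and stored vector $v'=v+\lambda(y-w)+F(y)-F(w)-\xi$. Applying \eqref{eq:target} to the new and old states,
\[
r'+2\lambda z'=F(y)+2\lambda y-v'=r+\lambda z+\lambda y+\xi.
\]
Equivalently,
\begin{equation}\label{eq:jump}
(r'-r)+2\lambda(z'-z)=\lambda(y-z)+\xi=:h.
\end{equation}
By \eqref{eq:stopped} we have $\rms{y-z}\le D/6$ and, since $1/m\le\lambda/2$,
\[
\E\norm h^2\le\E\Bigl[\lambda^2\norm{y-z}^2+\frac p{2m}\norm{y-w}^2\Bigr]
\le\frac\lambda2\,\E\psi_\tau\le\Bigl(\frac{\lambda D}{6}\Bigr)^2.
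\]
Now \eqref{eq:minty} and \eqref{eq:jump} give $\rms{r'-r}\le\lambda D/6$ and $\rms{z'-z}\le D/12$. Therefore $\rms{y-z'}\le D/6+D/12=D/4$.

(ii) Here $x=w$ and $\lambda=36$. Since $L,p\le1$, the right-hand side of \eqref{eq:key} has norm at most $3\norm{y-x}$. By \eqref{eq:minty} and \eqref{eq:stopped}, $\norm{r'-r}\le3\norm{y-x}\le3\sqrt2D\le\lambda D/6$.
\end{proof}

\subsection{Residual and oracle complexity}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A stage has $m$ iterations in expectation, each with one resolvent call. An ordinary step costs $2+2np=4$ component calls in expectation, and a restart costs $2m$. So a stage costs at most $6m$ component calls in expectation. The values of $m$ sum to less than $2N$. Adding the initial evaluation of $F$ gives the stated counts, and the algorithm stops almost surely.

For $s=0,\dots,S$, let stage $s$ have starting point $a_s$, target $(z_s,r_s)$ and strength $\lambda_s=2^s\lambda_0$, where $\lambda_0=36/N$. Let $r_{S+1}=F(y)+g$ be the output residual. Initially \eqref{eq:target} reads $r_0+\lambda_0z_0=\lambda_0u_0$. Applying \eqref{eq:minty} to $(u^*,0)$ and $(z_0,r_0)$ gives
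\[
\lambda_0\norm{u_0-z_0}=\norm{r_0}\le\lambda_0\norm{u_0-u^*}\le\lambda_0R.
\]
Squaring the conditional bounds of Lemma~\ref{lem:stage} and averaging over the history, we obtain $\rms{a_s-z_s}\le4^{-s}R$ by induction, and then $\rms{r_{s+1}-r_s}\le2^{-s}\lambda_0R/6$. Consequently
\begin{equation}\label{eq:series}
\rms{F(y)+g}\le\norm{r_0}+\sum_{s=0}^S\rms{r_{s+1}-r_s}\le\frac43\lambda_0R=\frac{48R}{N}.
\end{equation}
Undoing the normalization multiplies this bound by $L\sqrt{2n}$, with the original $L$. The last assertion of the theorem follows because the chosen $N$ is at most $1+192\sqrt nLR/\varepsilon$.
\end{proof}

\section{Proof of the Expected-Budget Lower Bound}\label{app:lower}
We use the original units and may assume $M<\infty$.

\subsection{The additive term}
For $j=0,1,\dots,n$, let instance $j$ on $\R$ have components $F_i(x)=Lx-nLR\,\mathbf 1_{\{i=j\}}$, $1\le i\le n$. All these instances are admissible, and $F(x)=L(x-R)$ when $j\ge1$. Run the algorithm on all of them with the same random seed. On instance $0$, every query point and every response is zero. Let $\mathcal I$ be the set of indices queried in that run.

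For $j\ge1$, run $j$ agrees with run $0$ until it first queries $j$. If $j\notin\mathcal I$, it outputs $0$, whose residual is $LR\ge2\varepsilon$. Hence $\Prob(j\in\mathcal I)\ge1/2$, and so $\E|\mathcal I|\ge n/2$. If $j$ is the $k$th distinct index queried in run $0$, then run $j$ makes at least $k$ queries. Summing the costs over $j\ge1$ gives
\[
nM\ge\E\bigl[1+2+\dots+|\mathcal I|\bigr]\ge\tfrac12(\E|\mathcal I|)^2\ge n^2/8.
\]
Thus $n\le8M$.

\subsection{The block-chain family}
Put $\ell=\lceil2M/n\rceil\ge1$ and $a=R/\sqrt{n\ell}$. Write $u\in\R^{n\ell}$ as $n$ blocks $(u_{i,1},\dots,u_{i,\ell})$, with the convention $u_{i,0}=a$. Let $F_i(u)$ vanish outside block $i$, and set
\[
F_i(u)_{i,k}=\frac{\sqrt nL}{2}\,(u_{i,k}-u_{i,k-1}),\qquad1\le k\le\ell.
\]
On block $i$, the linear part of $F_i$ is $\frac{\sqrt nL}2(I-P)$ for a shift $P$ with $\norm P\le1$. It is monotone and has norm at most $\sqrt nL$. Since the blocks are disjoint, \eqref{eq:msl} holds. The vector with all entries $a$ is a root and has norm $R$.

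By the span condition, a query to $F_i$ makes at most one more coordinate available, namely the next one in block $i$. If the algorithm makes $Q$ queries and outputs $u$, the fraction $\theta$ of blocks with $u_{i,\ell}=0$ is therefore at least $1-Q/(n\ell)$. In each such block the $\ell$ entries of $F(u)$ sum to $-La/(2\sqrt n)$. By Cauchy--Schwarz their squares sum to at least $L^2a^2/(4n\ell)$. Since $\sqrt\theta\ge\theta$,
\[
\norm{F(u)}\ge\frac{LR}{2\sqrt n\,\ell}\sqrt\theta\ge\frac{LR}{2\sqrt n\,\ell}\Bigl(1-\frac{Q}{n\ell}\Bigr).
\]
Taking expectations and using $\E Q\le M\le n\ell/2$ gives $\varepsilon\ge LR/(4\sqrt n\,\ell)$. Together with $n\le8M$, this yields
\[
n+\frac{\sqrt nLR}{\varepsilon}\le n+4n\ell\le8M+5n\le48M,
\]
which is Theorem~\ref{thm:lower}.\qed

\end{document}
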